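\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\Ii}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

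\begin{document}

\begin{center}
{\LARGE\bf A sharp forecast entropy condition for the martingale part of the empirical distribution function}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how large the class of one-step-ahead forecasts of a time series may be if the martingale part of its empirical distribution function (EDF) is to be tight under arbitrary dependence. Let $\IH$ be the supremum-norm entropy of this class, $\eta_0=1$ and $\eta_{k+1}=2^{-1/\eta_k}$. If $\sum_k(\int_{\eta_{k+1}}^{\eta_k}\IH)^{1/2}<\infty$, a Dvoretzky--Kiefer--Wolfowitz inequality holds, and stationary ergodic processes satisfy a functional central limit theorem. No densities are needed. The condition is strictly weaker than the entropy integral of martingale chaining, and every entropy profile that violates it admits a Bernoulli shift as a counterexample. For each convex set of forecasts, finiteness of a majorizing measure functional is necessary for the root-$n$ rate. It is sufficient up to a factor $\sqrt{\log^* n}$, which cannot be removed.
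\end{abstract}

\section{Introduction}

Uniform limit theory for time series usually rests on two hypotheses: the index class is small, and the dependence decays quickly. For nonsmooth functions, Phandoidaen and Richter \cite{PR} connect the two through a class $\bar\sF^{(1)}$ of one-step-ahead forecasts. They split the empirical process into a martingale and a smooth part, and control both by a summable functional dependence measure (cf.\ \cite{Wu05}). We ask whether the forecast class can control the martingale by itself. \emph{How large may $\bar\sF^{(1)}$ be if the martingale part of the EDF is to be tight, whatever the dependence?}

Some restriction is needed, since for general adapted sequences even the uniform law of large numbers fails \cite{RST}. Positive results are available under conditions on conditional densities \cite{Wu08,MH}, for conditionally identically distributed sequences \cite{BPR}, and under a Dudley-type entropy integral \cite{Lev,Nis}. Related questions are studied in online learning \cite{HRS,BP,BK,BSR}. We will see that Dudley's integral does not describe the boundary.

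Let $X_i=(X_{ir})_{r=1,\dots,d}$, $i=1,\dots,n$, be adapted to a filtration $(\sA_i)$. Both may depend on $n$. Let $\mu_i$ be the conditional law of $X_i$ given $\sA_{i-1}$, with distribution function $G_i$ and marginals $\mu_{ir}$. The empirical process $\G_n=\G_n^{(1)}+\G_n^{(2)}$ has the parts
\[
\G_n^{(1)}(x)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\Ii_{\{X_i\le x\}}-G_i(x)\big\},\qquad
\G_n^{(2)}(x)=\frac1{\sqrt n}\sum_{i=1}^n\big\{G_i(x)-\E G_i(x)\big\}.
\]
The paper makes three contributions.
\begin{itemize}
\item We prove an exponential maximal inequality and a functional central limit theorem for $\G_n^{(1)}$ under a new entropy condition on $\bar\sF^{(1)}$.
\item We show that this condition is optimal for every entropy profile.
\item For each convex set of forecasts on $\R$, we give upper and lower bounds which differ by a factor $\sqrt{\log^*n}$, and we show that this factor occurs.
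\end{itemize}

Section \ref{sec_main} contains the main theorem, applications and a comparison with earlier work. Section \ref{sec_opt} treats optimality, Section \ref{sec_max} gives the maximal inequalities, and Section \ref{sec_concl} concludes. The longer proofs are in Appendix \ref{sec_app}.

We write $c,C$ for positive constants, which are universal unless stated otherwise, and $\|W\|_\nu=\E[|W|^\nu]^{1/\nu}$. Put
\[
\tau_0=0,\qquad \tau_{k+1}=2^{\tau_k},\qquad \eta_k=2^{-\tau_k},\qquad \log^*n=\min\{k:\tau_k\ge n\}.
\]
Asymptotic tightness in $\ell^\infty(\R^d)$ is checked by the usual criterion \cite[Theorem 18.14]{vdV}. Besides tightness at each point, it asks for every $\eps>0$ for a finite partition of $\R^d$ such that, for large $n$, the largest oscillation on a cell exceeds $\eps$ with probability at most $\eps$. Together with finite-dimensional convergence this yields weak convergence.

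\section{A functional central limit theorem without decay of dependence}\label{sec_main}

A \emph{forecast model} is a nonempty set $\sM$ of probability measures on $\R$.

\begin{assum}\label{ass}
Almost surely, $\mu_{ir}\in\sM$ for all $i,r,n$.
\end{assum}

Nothing is assumed about how the past selects an element of $\sM$. For indicators of half-lines, the class $\bar\sF^{(1)}$ of \cite{PR} consists of the maps $z\mapsto G_z(x)$, $x\in\R$, where $G_z$ is the forecast given the past $z$. If $\sM$ is the set of these forecasts, the supremum distance on $\bar\sF^{(1)}$ is
\[
\rho(x,y)=\rho(y,x)=\sup_{\mu\in\sM}\mu((x,y]),\qquad x\le y .
\]
Let $\N(\eps)$ be the least number of intervals of $\rho$-diameter at most $\eps$ which partition $\R$. We call $\IH(\eps)=\log\N(\eps)$ the \emph{forecast entropy}. For nonincreasing $H:(0,1]\to[0,\infty]$ define
\begin{equation}\label{defT}
\sT_m(H)=\sum_{k=m}^\infty\Big(\int_{\eta_{k+1}}^{\eta_k}H(\eps)\,d\eps\Big)^{1/2},\qquad \sT(H)=\sT_0(H).
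\end{equation}

\begin{thm}\label{thm_main}
Let Assumption \ref{ass} hold with $\sT(\IH)<\infty$. Then for all $n\in\N$ and $t\ge0$,
\[
\IP\Big(\sup_{x\in\R^d}|\G_n^{(1)}(x)|>Cd\big\{\sT(\IH)+\sqrt{1+t}\big\}\Big)\le5e^{-t},
\]
and $\G_n^{(1)}$ is asymptotically tight. If $(X_i,\mu_i)_{i\ge1}$ is a stationary ergodic sequence, then $\G_n^{(1)}$ converges weakly in $\ell^\infty(\R^d)$ to a centered Gaussian process with covariance $\E[G_1(x\wedge y)-G_1(x)G_1(y)]$.
\end{thm}

The converse is Theorem \ref{thm_sharp} below. Subadditivity of the square root gives
\[
\Big(\int_0^1H(\eps)\,d\eps\Big)^{1/2}\le\sT(H)\le C\int_0^1\sqrt{H(\eps^2)}\,d\eps .
\]
The right-hand side is Dudley's integral for the distance $\sqrt\rho$. Table \ref{tab} shows that the three finiteness conditions are different.

\begin{table}[h!]
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
$H(\eps)$ for small $\eps$ & $\int H<\infty$ & $\sT(H)<\infty$ & $\int\sqrt{H(\eps^2)}\,d\eps<\infty$\\ \hline\hline
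$\eps^{-\beta}$ & $\beta<1$ & $\beta<1$ & $\beta<1$\\ \hline
$\eps^{-1}\log(1/\eps)^{-\beta}$ & $\beta>1$ & $\beta>1$ & $\beta>2$\\ \hline
$k^{-\beta}/\eta_k$ on $(\eta_{k+1},\eta_k]$ & $\beta>1$ & $\beta>2$ & $\beta>2$
\end{tabular}
\caption{The sharp condition (middle) and the two integral conditions.}\label{tab}
\end{table}

\subsection{Application to stationary and locally stationary processes}

Suppose that $\sM$ has an $\eps/4$-net of $M$ distribution functions in the Kolmogorov distance. Each of them oscillates by at most $\eps/2$ on the cells of a partition into at most $\lceil2/\eps\rceil$ intervals. The common refinement of these partitions shows that
\begin{equation}\label{net}
\IH(\eps)\le\log M+\log(3/\eps).
\end{equation}
We first consider forecasts which are H\"older continuous in the infinite past $Z_{i-1}=(X_{i-1},X_{i-2},\dots)$, as in \cite[Definition 2.1]{PR}.

\begin{cor}\label{cor_inf}
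Let $X_i\in[0,1]^d$ and $G_i=G_{Z_{i-1}}$, where for some $s\in(0,1]$ and $\beta>1$,
\[
\sup_x|G_z(x)-G_{z'}(x)|\le\sum_{j\ge0}L_j|z_j-z_j'|_\infty^s,\qquad L_j=O\big(j^{-2}(\log j)^{-\beta}\big).
\]
Then the conclusions of Theorem \ref{thm_main} hold.
\end{cor}
\begin{proof}
Replace $z_j$ by $0$ for $j\ge m$, and round $z_j$ with precision $((j+1)/m)^{2/s}$ for $j<m$. This changes $G_z$ by $O(m^{-1}(\log m)^{-\beta})$ and leaves $e^{O(m)}$ possible pasts. By \eqref{net}, $\IH(\eps)=O(\eps^{-1}\log(1/\eps)^{-\beta})$. Hence the $k$-th term in \eqref{defT} is $O(\tau_k^{(1-\beta)/2})$.
\end{proof}

Next we allow an unbounded finite-dimensional state and treat the whole EDF. For a function $W_i$ of i.i.d.\ innovations $\eps_i,\eps_{i-1},\dots$, let $W_i^{*(i-k)}$ be its value after $\eps_{i-k}$ is replaced by an independent copy.

\begin{cor}\label{cor_fin}
Let $G_i=G(\cdot\,|\,Y_i)$ with $\sA_{i-1}$-measurable $Y_i\in\R^p$. Suppose that for some $s\in(0,1]$ and $L,\gamma>0$,
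\[
\sup_x|G(x|y)-G(x|y')|\le L|y-y'|^s,\qquad\sup_{i,n}\E|Y_i|^\gamma<\infty .
\]
Let $w_i=w_{i,n}\in[-1,1]$ be deterministic, with at most $\nu_n$ of them nonzero and $\nu_n\to\infty$.
\begin{enumerate}[(i)]
\item The process $\nu_n^{-1/2}\sum_iw_i\{\Ii_{\{X_i\le x\}}-G_i(x)\}$ is asymptotically tight.
\item Let $\sA_i=\sigma(\eps_i,\eps_{i-1},\dots)$ and $\Delta(k)=\sup_{i,n}\|1\wedge L|Y_i-Y_i^{*(i-k)}|^s\|_2$. If
\[
\sum_{k\ge1}\Delta(k)\sqrt{\log(e/\Delta(k))}<\infty,
\]
then $\nu_n^{-1/2}\sum_iw_i\{\Ii_{\{X_i\le x\}}-\IP(X_i\le x)\}$ is asymptotically tight. If moreover $X_i$ is a stationary Bernoulli shift, $\G_n$ converges weakly to a centered Gaussian process with covariance $\sum_{k\in\Z}\Cov(\Ii_{\{X_0\le x\}},\Ii_{\{X_k\le y\}})$.
\end{enumerate}
\end{cor}

The state may contain the rescaled time $i/n$. With $w_i$ proportional to $K((i/n-v)/h)$, the corollary therefore gives tightness of the localized EDF of \cite[Section 2.3]{PR}.

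\subsection{Comparison with other results}

For Markov chains with Lipschitz forecasts, \cite[Corollary 2.5]{PR} requires $\|X_k-X_k^{*(0)}\|_{2s}=O(k^{-\alpha})$ with $\alpha>1/s$ and $s\le\frac12$. Corollary \ref{cor_fin} needs no decay for the martingale part, and it allows $s\le1$ for the whole EDF in any dimension. For decay in $L^2$, this lowers the requirement from $\alpha>2$ to $\alpha>1$.

The martingale theories of \cite{Lev,Nis} compare conditional variances with a deterministic distance. Under Assumption \ref{ass} this distance is $\sqrt\rho$, which leads to the last column of Table \ref{tab}. That would suffice for the logarithmic entropies in Corollary \ref{cor_fin}, but it would require $\beta>2$ in Corollary \ref{cor_inf}.

The results in \cite{Wu08,MH,HRS,BP} use densities or divergences with respect to a reference measure. Our forecasts need not be dominated. For example, the laws on $[0,1]$ with i.i.d.\ Bernoulli$(u)$ binary digits, $u\in[\frac13,\frac23]$, are mutually singular and have $\IH(\eps)=O(\log(2/\eps))$. The papers \cite{BK,BSR} allow general models $\sM$ and general classes. They characterize when sublinear regret is possible and give regret bounds. Our $\N(\eps)$ is the half-line version of the uniform covers in \cite{BSR}. To our knowledge, the entropy boundary for the exact root-$n$ rate has not been identified before.

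\section{Optimality of the entropy condition}\label{sec_opt}

In this section $d=1$.

\begin{thm}\label{thm_sharp}
Let $H:(0,1]\to[0,\infty)$ be nonincreasing with $\sT(H)=\infty$. There is a bounded stationary Bernoulli shift satisfying Assumption \ref{ass} with $\IH(\eps)\le H(\eps)+\log(3/\eps)$ such that $\sup_x|\G_n^{(1)}(x)|$ is not bounded in probability. The filtration may be that of the innovations or that of the observations.
\end{thm}

The term $\log(3/\eps)$ has the order of the entropy of a single continuous distribution, and it does not affect finiteness of $\sT$.

We now fix a model. Let $U_n(\sM)$ be the supremum of $\E\sup_x|\G_n^{(1)}(x)|$ over all filtrations and adapted sequences with $\mu_i\in\sM$. With $B(x,\eps)=\{y:\rho(x,y)\le\eps\}$, put
\[
\Gamma(\sM)=\sup_q\int\!\!\int_0^1\log\frac1{q(B(x,\eps))}\,d\eps\,q(dx),
\]
where $q$ ranges over finitely supported probability measures. This is Fernique's functional with the logarithm in place of its square root, so it corresponds to $\gamma_1$ in \cite{Tal}. A partition into $N$ cells has Shannon entropy at most $\log N$, whence $\Gamma(\sM)\le\int_0^1\IH$. Passing to the convex hull of $\sM$ does not change $\rho$.

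\begin{thm}\label{thm_model}
\begin{enumerate}[(i)]
\item For every $\sM$ and $n$, $U_n(\sM)\le C\sqrt{(1+\Gamma(\sM))\log^*n}$.
\item For every convex $\sM$, $\sqrt{\Gamma(\sM)}\le C\,(1+\liminf_nU_n(\sM))$.
\item For every $n$ there is a convex $\sM$ with $\int_0^1\IH\le4$ and $U_n(\sM)\ge c\sqrt{\log^*n}$.
\end{enumerate}
\end{thm}

Thus, over all models with $\int_0^1\IH\le4$, the worst expected Kolmogorov distance between the EDF and the averaged forecast has exact order $\sqrt{\log^*(n)/n}$.

\section{Maximal inequalities and asymptotic tightness}\label{sec_max}

Let $w_i\in[-1,1]$ be $\sA_{i-1}$-measurable. Call $i$ \emph{active} if $w_i\ne0$, and let $\kappa$ be the number of active times. In this section $\mu_{ir}\in\sM$ is required only at active times. Put
\[
S(x)=\sum_{i=1}^nw_i\big\{\Ii_{\{X_i\le x\}}-G_i(x)\big\},\qquad x\in[-\infty,\infty)^d .
\]

\subsection{Maximal inequalities}

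Let $T$ be $\R$ or a finite subset of $\R$. Let $\sP_0=\{T\},\sP_1,\dots$ be nested finite partitions of $T$ into order intervals, where the cells of $\sP_j$ have $\rho$-diameter at most $2^{-j}$. Write $I_j(x)$ for the cell containing $x$, and $\pi_jx=\inf I_j(x)$. Let $h_j:\sP_j\to[0,\infty)$ satisfy $\sum_{I\in\sP_j}e^{-h_j(I)}\le1$. For $x\in T^d$, apply $\pi_j$ coordinatewise and put $h_j(x)=\sum_{r=1}^dh_j(I_j(x_r))$.

\begin{lem}[A block of scales]\label{lem_block}
Let $\kappa\le\nu$ almost surely, where $\nu\ge1$. Let $0\le a<b$ be integers, $0<\theta\le2^{-b}$ and $t\ge0$. With probability at least $1-e^{-t}$, for all $x\in T^d$,
\[
|S(\pi_bx)-S(\pi_ax)|\le5d\theta\nu+\frac1\theta\Big\{\sum_{j=a}^b2^{-j}h_j(x)+8\cdot2^{-a}(db^2+t)\Big\}.
\]
\end{lem}

\begin{rem}
Ordinary chaining charges each scale for all $n$ observations and gives $\sum_j(n2^{-j}h_j)^{1/2}$. We charge scale $j$ its full entropy only during a period of length $n_j$, with $\sum_jn_j\le n$. This period begins when $I_{j-1}(x)$ has collected appreciable forecast mass, and it ends when $I_j(x)$ has done so. Before it, the variance is negligible. After it, $I_j(x)$ belongs to a short predictable list. The result is $(n\sum_j2^{-j}h_j)^{1/2}$. The lists cost $2^{-a}b^2$, which confines $b$ to an exponential in $a$ and produces the tower in \eqref{defT}.
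\end{rem}

\begin{thm}\label{thm_max}
Suppose that $\sT(\IH)<\infty$. If $\kappa\le\nu$ almost surely, where $\nu\ge1$, then for all $t\ge0$,
\begin{equation}\label{max1}
\IP\Big(\sup_x|S(x)|>Cd\sqrt\nu\,\big\{\sT(\IH)+\sqrt{1+t}\big\}\Big)\le5e^{-t}.
\end{equation}
Without a bound on $\kappa$,
\begin{equation}\label{max2}
\E\sup_x|S(x)|\le Cd\,(1+\sT(\IH))\sqrt{\E\kappa}.
\end{equation}
\end{thm}

\subsection{Asymptotic tightness}

Take $T=\R$, and let $\sP_j$ be the common refinement of minimal partitions for the diameters $2^{-1},\dots,2^{-j}$. It has at most $j\,\N(2^{-j})$ cells for $j\ge1$, so we may use
\begin{equation}\label{hj}
h_j(I)=\IH(2^{-j})+j .
\end{equation}

\begin{cor}\label{cor_tight}
Suppose that $\sT(\IH)<\infty$. For $m\ge0$ and $t\ge0$ there is $\nu_0=\nu_0(m,t,\IH)$ such that, if $\kappa\le\nu$ almost surely and $\nu\ge\nu_0$,
\[
\IP\Big(\sup_x|S(x)-S(\pi_{\tau_m}x)|>Cd\sqrt\nu\,\big\{\sT_m(\IH)+\eta_m^{1/4}\sqrt{1+t}\big\}\Big)\le5e^{-t}.
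\]
In particular, $\nu^{-1/2}S$ is asymptotically tight as $\nu\to\infty$.
\end{cor}

\section{Conclusion}\label{sec_concl}

The martingale part of the EDF is tight under arbitrary dependence as soon as $\sT(\IH)<\infty$, and no weaker condition on the forecast entropy suffices. The form of the condition reflects two facts. Scales within one exponential of each other must share the available time, whereas scales further apart can contribute simultaneously.

For an individual model with $\Gamma(\sM)<\infty=\sT(\IH)$, our bounds leave a gap of $\sqrt{\log^*n}$. We do not claim that the weights in Corollary \ref{cor_inf} are optimal. The proofs use the order of the real line, and the extension to general VC classes remains open.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Appendix}\label{sec_app}

\subsection{Proofs of Section \ref{sec_max}}

For a predictable sequence $A=(A_i)$ of Borel sets, each taking finitely many values, put
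\[
W(A)=\sum_iw_i\{\Ii_{A_i}(X_i)-\mu_i(A_i)\},\qquad V(A)=\sum_{i\text{ active}}\mu_i(A_i).
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E\exp(\pm\vartheta W(A)-\vartheta^2V(A))\le1$ for $0<\vartheta\le1$. Hence
\begin{equation}\label{freed}
\IP\big(|W(A)|>\vartheta V(A)+u/\vartheta\big)\le2e^{-u},\qquad u\ge0 .
\end{equation}
For a cell $I$ let $I^\circ=\bigcup_{x,y\in I}(x,y]$. The sets $I^\circ$, $I\in\sP_j$, are disjoint, and $\mu(I^\circ)\le2^{-j}$ for $\mu\in\sM$. Moreover, $(\pi_jx,x]\subset I_j(x)^\circ\subset I_{j-1}(x)^\circ$.

\begin{proof}[Proof of Lemma \ref{lem_block}]
We approximate by predictable sets, in the spirit of the sequential covers of \cite{BPS,RST}.

\emph{Step 1: heavy cells.} Call $I\in\sP_j$ \emph{heavy} for coordinate $r$ at time $i$ if
\[
\sum_{l\le i,\ l\text{ active}}\mu_{lr}(I^\circ)>\nu2^{-b}.
\]
This event belongs to $\sA_{i-1}$. A heavy cell stays heavy, and its parent is heavy. For fixed $j$ and $r$, fewer than $2^b$ cells ever become heavy. Give them the ranks $1,2,\dots$ in the order in which this happens, breaking ties from left to right. The other cells have rank $0$.

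Let $m_{ir}(x)$ be the largest $j\le b$ such that $I_j(x_r)$ is heavy for $r$ at time $i$, and $-1$ if there is none. Define
\[
y_i^{a-1}(x)=\pi_ax,\qquad y_i^j(x)=\big(\pi_{j\vee m_{ir}(x)}\,x_r\big)_{r=1,\dots,d},\quad a\le j\le b,
\]
and $A_i^j(x)=(-\infty,y_i^j(x)]\setminus(-\infty,y_i^{j-1}(x)]$. The points $y_i^j(x)$ increase with $j$ and end at $\pi_bx$. So, pathwise,
\begin{equation}\label{tele}
S(\pi_bx)-S(\pi_ax)=\sum_{j=a}^bW(A^j(x)).
\end{equation}

\emph{Step 2: variances.} Clearly $V(A^a(x))\le d\nu2^{-a}$. Let $j>a$. The $r$-th coordinates of $y_i^{j-1}(x)$ and $y_i^j(x)$ can differ only if $m_{ir}(x)\le j-1$, and then the half-open interval between them lies in $I_{j-1}(x_r)^\circ$. At the times with $m_{ir}(x)<j-1$ this cell is not yet heavy, so these times contribute at most $\nu2^{-b}$ in total. Therefore
\[
V(A^j(x))\le\sum_{r=1}^d\Big(\nu2^{-b}+2^{1-j}\,\#\{i\text{ active}:m_{ir}(x)=j-1\}\Big).
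\]
For fixed $r$, the sets of times on the right are disjoint for different $j$. It follows that
\begin{equation}\label{budget}
\sum_{j=a}^b2^jV(A^j(x))\le d\nu+2d\nu+2d\nu=5d\nu .
\end{equation}

\emph{Step 3: union bound.} A \emph{label} of level $j\in\{a,\dots,b\}$ consists of cells $I^1,\dots,I^d\in\sP_j$ and numbers $k_{lr}\in\{0,\dots,2^b-1\}$ for $a<l\le b$, $r\le d$. To a label we attach points $y_i^j,y_i^{j-1}$ as follows. Consider, for each $l\in(a,b]$, the cell of $\sP_l$ which has received the positive rank $k_{lr}$ for coordinate $r$ by time $i$, if there is one. The $r$-th coordinate of $y_i^j$ is the maximum of $\inf I^r$ and the infima of these cells. For $j>a$, define $y_i^{j-1}$ in the same way with the parent of $I^r$. For $j=a$, put $y_i^{a-1}=(\inf I^r)_r$.

For each fixed label, the sets $(-\infty,y_i^j]\setminus(-\infty,y_i^{j-1}]$ are predictable. For every outcome and every $x$, they equal $A_i^j(x)$ for all $i$ when $I^r=I_j(x_r)$ and $k_{lr}$ is the final rank of $I_l(x_r)$.

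Apply \eqref{freed} to each label with
\[
\vartheta=\theta2^j,\qquad u=\sum_rh_j(I^r)+db^2+(j-a)+2+t .
\]
There are at most $2^{db^2}$ arrays $(k_{lr})$, so the failure probabilities add up to at most $2e^{-2-t}\sum_{l\ge0}e^{-l}\le e^{-t}$. Outside the exceptional event, the claim follows from \eqref{tele}, \eqref{budget} and $\sum_{j\ge a}2^{-j}(db^2+j-a+2+t)\le8\cdot2^{-a}(db^2+t)$.
\end{proof}

We record two tools for joining blocks. First, for fixed $J\ge0$ and with probability at least $1-e^{-t}$,
\begin{equation}\label{rest}
|S(x)-S(\pi_Jx)|\le3d\nu2^{-J}+h_J(x)+t+1\qquad\text{for all }x\in T^d .
\end{equation}
Indeed, with $A=\bigcup_r\{y:y_r\in I_J(x_r)^\circ\}$, the left side is at most $\sum_{i\text{ active}}\{\Ii_A(X_i)+\mu_i(A)\}$, and $V(A)\le d\nu2^{-J}$. Now apply \eqref{freed} to each such $A$, with weights $\Ii_{\{w_i\neq0\}}$, $\vartheta=1$ and $u=h_J(x)+t+1$.

Second, cut $[\tau_m,J]$ at the points $\tau_k$ and $3\tau_k\wedge\tau_{k+1}$. Each interval $[\tau_k,\tau_{k+1}]$ contains at most two of the resulting \emph{pieces} $[a,b]$. Each of them has $b\le3\tau_k$ or $a=3\tau_k$. Since $k\le\tau_k$, in both cases
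\begin{equation}\label{piece}
2^{-a}(db^2+t+k)\le Cd\,\eta_k^{1/2}(1+t).
\end{equation}
We apply Lemma \ref{lem_block} to such a piece with $t+k$ in place of $t$. Including \eqref{rest}, the total failure probability is then at most $5e^{-t}$.

\begin{proof}[Proof of Theorem \ref{thm_max} and Corollary \ref{cor_tight}]
Use \eqref{hj} and put
\[
\Lambda_k=\sum_{j=\tau_k}^{\tau_{k+1}}2^{-j}\IH(2^{-j})+\eta_k^{1/2}(1+t),\qquad R=\sum_{k\ge m}\Lambda_k .
\]
By monotonicity, the sum in $\Lambda_k$ is at most $2\int_{\eta_{k+2}}^{\eta_k}\IH$. Hence
\begin{equation}\label{sumL}
\sqrt R\le\sum_{k\ge m}\sqrt{\Lambda_k}\le C\big\{\sT_m(\IH)+\eta_m^{1/4}\sqrt{1+t}\big\}.
\end{equation}
Suppose that $\nu\ge4^{\tau_m}R$, and let $J\ge\tau_m$ be the largest integer with $2^J\le\sqrt{\nu/R}$. For a piece in $[\tau_k,\tau_{k+1}]$ choose $\theta=\sqrt{\Lambda_k/\nu}\le2^{-J}$. By Lemma \ref{lem_block} and \eqref{piece}, its increment is at most $Cd\sqrt{\nu\Lambda_k}$. The right side of \eqref{rest} is at most $3d\nu2^{-J}+Cd2^JR\le Cd\sqrt{\nu R}$. Summation and \eqref{sumL} give the inequality of Corollary \ref{cor_tight}. Tightness follows by choosing first $t$ and then $m$ large, since $\E S(x)^2\le\nu$.

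For $m=0$ we have $S(\pi_0x)=0$, which proves \eqref{max1} when $\nu\ge R$. If $\nu<R$, use $|S|\le\nu\le\sqrt{\nu R}$.

Since $|S|\le\kappa$, inequality \eqref{max2} is trivial if $\E\kappa\le1$. Otherwise let $\nu=\lceil\E\kappa\rceil$ and split the active times into consecutive runs of length $\nu$. The event that a given run starts at time $i$ lies in $\sA_{i-1}$. Conditionally on it, \eqref{max1} bounds the expected supremum for this run by $Cd(1+\sT(\IH))\sqrt\nu$. The expected number of runs is at most $1+\E\kappa/\nu\le2$.
\end{proof}

\subsection{Proofs of Section \ref{sec_main}}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Apply \eqref{max1} and Corollary \ref{cor_tight} with $w_i=1$ and $\nu=n$. Normalized sums of stationary ergodic square integrable martingale differences are asymptotically normal \cite{Bil}. With the Cram\'er--Wold device this gives the finite-dimensional limits.
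\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_fin}]
Here constants may depend on $d,p,s,L,\gamma$ and the moment bound.

(i) Let $\sM_l$, $l\ge1$, consist of the marginals of $G(\cdot|y)$ for $|y|\le2^l$. By \eqref{net}, its entropy is at most $C(l+\log(1/\eps))$, so $\sT\le C\sqrt l$. By \eqref{max2} and Markov's inequality, the times with $2^{l-1}<|Y_i|\le2^l$ contribute an expected supremum of at most $C(\nu_nl2^{-\gamma l})^{1/2}$. After normalization, the sum over $l>l_0$ is uniformly small for large $l_0$. Corollary \ref{cor_tight} applies to the times with $|Y_i|\le2^{l_0}$.

(ii) For $j\ge1$ take a minimal partition for the diameter $2^{-j}$ and the model $\sM_{\lceil2j/\gamma\rceil}$. Let $\sP_j$ be the common refinement of the first $j$ of these. Then $\log|\sP_j|\le Cj$ and
\begin{equation}\label{Gapprox}
\big\|\sup_x|G_i(x)-G_i(\pi_jx)|\big\|_2\le C2^{-j}.
\end{equation}
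Let $P_l=\E[\,\cdot\,|\sA_l]-\E[\,\cdot\,|\sA_{l-1}]$. We have $G_i-\E G_i=\sum_{k\ge1}P_{i-k}G_i$ pointwise in $L^2$, and $P_{i-k}G_i=\E[G_i-G_i^{*(i-k)}|\sA_{i-k}]$. Therefore
\[
\big\|\max_x|P_{i-k}\{G_i(\pi_jx)-G_i(\pi_{j-1}x)\}|\big\|_2\le C\min\{2^{-j},\Delta(k)\}.
\]
Martingale differences $\zeta_i$ in $\R^N$ satisfy $\E|\sum_i\zeta_i|_u^2\le(u-1)\sum_i\E|\zeta_i|_u^2$ for the $\ell^u$-norm, $u\ge2$ \cite{Pin}. Use this for each $k$ with $u=2+\log N$. For $\tilde S=\sum_iw_i(G_i-\E G_i)$ we obtain
\[
\big\|\max_x|\tilde S(\pi_jx)-\tilde S(\pi_{j-1}x)|\big\|_2\le C\sqrt{\nu_n}\sum_{k\ge1}\sqrt j\,\min\{2^{-j},\Delta(k)\}.
\]
The double series over $j$ and $k$ is at most $C\sum_k\Delta(k)\sqrt{\log(e/\Delta(k))}<\infty$. By \eqref{Gapprox}, $\tilde S(\pi_jx)\to\tilde S(x)$ uniformly in $L^2$ for fixed $n$. So the tails in $j$ of the series bound the oscillations of $\nu_n^{-1/2}\tilde S$, which is thus asymptotically tight. Combine this with (i).

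Finally, a centered stationary Bernoulli shift $W_i$ with $\sum_k\|P_0W_k\|_2<\infty$ satisfies the central limit theorem with variance $\sum_{k\in\Z}\Cov(W_0,W_k)$ \cite{Han,Wu05}. This applies to linear combinations of the centered indicators, because $\|P_0\Ii_{\{X_k\le x\}}\|_2\le\Delta(k)$ for $k\ge1$.
\end{proof}

\subsection{Proofs of Section \ref{sec_opt}}

\subsubsection{Simultaneous searches}\label{sec_search}

A single binary search driven by sampling noise is a known source of lower bounds \cite{BPS,HRS}. We nest many such searches and run them at the same time.

Let $B_k=\{j:\tau_k<j\le\tau_{k+1}\}$. Take integers $D_j\ge0$ such that
\begin{equation}\label{adm}
\sum_{l\le j}D_l\le2^{j-2}\ \text{ for all }j,\qquad D_j>0\text{ only in blocks }B_k\text{ with }k\ge3\text{ of one parity.}
\end{equation}
Put $\lambda_k=\sum_{j\in B_k}2^{-j}D_j$. Divide $\{k:\lambda_k>0\}$ into finite groups $\sK_1,\sK_2,\dots$. Let $J_g$ be the largest $j$ with $D_j>0$ in the blocks of $\sK_g$, and take integers $n_g\ge8^{J_g}$.

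\emph{Trees.} A \emph{tree of type $k$} in an open interval is a complete binary tree with $\sum_{j\in B_k}D_j$ rows. Its nodes are points of the interval, and left and right descendants of a node lie to its left and right. For each $j\in B_k$, exactly $D_j$ rows have \emph{level} $j$, in increasing order from the root. The nodes divide the interval into open \emph{gaps}. The right endpoint of the interval is the \emph{anchor} of the tree.

For each group place one tree of its smallest type, using intervals with disjoint closures in $(0,1)$. Into every gap put a tree of the next type of the group, in an interval whose closure lies in the gap. Continue through the group. The types preceding $k$ are at most $k-2$, so by \eqref{adm} they have at most $2^{\tau_{k-1}-2}=\tau_k/4$ rows in total. Hence there are at most $2^{\tau_k/4}$ trees of type $k$.

\emph{The process.} Let $\eps_i=(\xi_i,\xi_i')$ be i.i.d., with $\xi_i'$ uniform on $[0,1]$ and independent of $\xi_i$. Let $\xi_i$ equal the anchor of each tree of type $k$ with probability $2^{-\tau_k}$, the \emph{signal} $-1/g$ with probability $1/n_g$, and $1$ otherwise. This is possible since $\sum_{k\ge3}2^{-3\tau_k/4}+\sum_g1/n_g<1$. Let $F$ be the distribution function of $\xi_i$.

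At each time, a tree is idle or probes one of its nodes. If $\xi_i$ is the anchor of a tree of type $k$ which probes a node of level $j$, and $\xi_i'\le2^{\tau_k-j}$, then $X_i$ is that node. Such a \emph{hit} has probability $2^{-j}$. In all other cases $X_i=\xi_i$.

After each signal $-1/g$, all trees of group $g$ start afresh at their roots. A node of level $j\in B_k$ is probed for $m_j=\lfloor n_g2^{-j}/\lambda_k\rfloor$ steps. Let $Y$ be the number of its hits minus $m_j2^{-j}$. The search moves right if $Y>0$ and left otherwise. After $\sum_{j\in B_k}D_jm_j\le n_g$ steps it ends in a gap, and the tree becomes idle.

Every signal occurs infinitely often in the past, so $X_i$ is a stationary Bernoulli shift. The state of all trees is a function of the past observations. The forecasts are therefore the same for both filtrations.

\emph{Entropy.} Write $y$, $j$ and $\omega$ for the probed node, its level and the anchor of a tree. Then
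\begin{equation}\label{Gform}
G_i(x)=F(x)+\sum_{\text{probing trees}}2^{-j}\,\Ii_{\{y\le x<\omega\}}.
\end{equation}
Let $\sM$ be the convex hull of all laws of this form. For $x<x'$, the increment of the sum is at most $\sum2^{-j}\Ii_{\{x<y\le x'<\omega\}}$. Only trees whose interval contains $x'$ contribute, and they have distinct types, hence distinct levels. So the increment is at most $\eps/2$ if $(x,x']$ contains no node with $2^{-j}>\eps/4$.

Put $D(\eps)=\sum_{j:\,2^{-j}>\eps/4}D_j$. The nested trees of a group together form one complete binary tree, so there are at most $2^{D(\eps)}-1$ such nodes over all groups. Cut $\R$ at these nodes, and refine so that $F$ oscillates by at most $\eps/2$. This gives
\begin{equation}\label{Hbound}
\IH(\eps)\le D(\eps)+\log(3/\eps).
\end{equation}

\emph{Gain.} Consider one uninterrupted search of all trees of group $g$. For a tree $v$ of type $k$ let $Z_v=\sum Y^+$, summed over its probes. The schedule of levels is deterministic, so these $Y$ are independent centered binomial variables. Since $\lambda_k\le J_g/4$ and $n_g\ge8^{J_g}$,
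\[
m_j2^{-j}\ge n_g4^{-j}/(2\lambda_k)\ge1 .
\]
The inequality $2\E Y^+=\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$ thus gives $\E Y^+\ge c2^{-j}\sqrt{n_g/\lambda_k}$. Consequently,
\[
\E Z_v\ge c\sqrt{n_g\lambda_k},\qquad\Var(Z_v)\le n_g2^{-\tau_k},\qquad
\E\max_{v\text{ of type }k}|Z_v-\E Z_v|\le\sqrt{n_g}\,2^{-3\tau_k/8}.
\]
Summing over $k$, we find a random variable $\zeta_g\ge0$ with $\E\zeta_g\le1$ and
\begin{equation}\label{gain}
\sum_{k\in\sK_g}\ \min_{v\text{ of type }k}Z_v\ge\sqrt{n_g}\,\Big(c\sum_{k\in\sK_g}\sqrt{\lambda_k}-\zeta_g\Big).
\end{equation}

Suppose that during the times $1,\dots,n$ the group performs this search and is otherwise idle. For $x$ in the interval of the group, \eqref{Gform} gives
\begin{equation}\label{repr}
\sqrt n\,\G_n^{(1)}(x)=\sum_{i=1}^n\{\Ii_{\{\xi_i\le x\}}-F(x)\}+\sum_{\text{probes}}Y\,\Ii_{\{y\le x<\omega\}}.
\end{equation}
If $x$ lies in the final gap of $v$, the probed nodes of $v$ to the left of $x$ are exactly those with $Y>0$. So $v$ contributes $Z_v$. By following the final gaps through the nested trees, we find an $x$ at which the last sum in \eqref{repr} is at least the left side of \eqref{gain}. The supremum of the absolute value of the first sum has expectation at most $C\sqrt n$, by the i.i.d.\ Dvoretzky--Kiefer--Wolfowitz inequality.

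\subsubsection{Proof of Theorem \ref{thm_sharp}}

We may replace $H(\eps)$ by $H(\eps)\wedge\eps^{-1}$. Indeed, either $H$ is unchanged near $0$, or $H(\delta)>1/\delta$ for arbitrarily small $\delta$. In the second case the new function has integral at least $1$ over each such $(0,\delta]$, so it is not integrable and $\sT$ remains infinite.

Define $D_1=0$ and $\sum_{l\le j}D_l=\lfloor H(2^{2-j})\rfloor$ for $j\ge2$, and let $\lambda_k$ be as above. Then
\[
H\le1+\sum_kH_k,\qquad H_k(\eps)=\sum_{j\in B_k}D_j\Ii_{\{\eps\le2^{3-j}\}}.
\]
The function $H_k$ has integral at most $8\lambda_k$, vanishes above $8\eta_k$ and is bounded by $\lambda_k/\eta_{k+1}$. Since $\eta_{l+1}\le\eta_l/2$,
\[
\sT(H_k)\le4\sqrt{8\lambda_k}+\sum_{l>k}\sqrt{\lambda_k\eta_l/\eta_{k+1}}\le C\sqrt{\lambda_k}.
\]
As $\sT$ is countably subadditive, $\sum_k\sqrt{\lambda_k}=\infty$. Keep the blocks with $k\ge3$ of a parity for which the series diverges, and set the other $D_j$ to zero. Now \eqref{adm} holds and $D(\eps)\le H(\eps)$, so \eqref{Hbound} is the required entropy bound. Choose the groups such that $\sum_{k\in\sK_g}\sqrt{\lambda_k}\ge g$.

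Let $E_g$ be the event that the signal $-1/g$ occurs exactly once in $(-n_g,2n_g]$, namely in $[1,n_g]$. Then $\IP(E_g)=(1-1/n_g)^{3n_g-1}\ge1/64$. Apply \eqref{gain} to the search which starts after the first such signal at a positive time and ignores later signals. This is allowed because the innovations after a stopping time are again i.i.d. On $E_g$ it is the actual search, and \eqref{repr} holds with $n=2n_g$. By Markov's inequality,
\[
\IP\Big(\sup_x|\G_{2n_g}^{(1)}(x)|\ge cg\Big)\ge\frac1{64}-\frac Cg .
\]
This proves the theorem.\qed

\subsubsection{Proof of Theorem \ref{thm_model}}

(i) Assume $\Gamma=\Gamma(\sM)<\infty$. By right continuity and monotone convergence, it suffices to bound the expected maximum over a finite $T\subset\R$.

For each $l\ge1$, partition $T$ from left to right, starting a new cell at the first point whose distance from the current left endpoint exceeds $2^{-l}$. Let $\sP_j$ be the common refinement for $l\le j$. For such $l$, a ball $B(y,2^{-j})$ contains at most one left endpoint on each side of $y$. So it meets at most $2j+1$ cells of $\sP_j$. For any probability $q$ on $T$, Fubini's theorem then gives
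\[
\int\frac{q(B(x,2^{-j}))}{q(I_j(x))}\,q(dx)\le2j+1 .
\]
By Jensen's inequality,
\[
\Phi(q):=\sum_{j\ge1}2^{-j}\int\log\frac1{q(I_j(x))}\,q(dx)\le2\Gamma+C .
\]
As in the redundancy--capacity theorem of information theory, let $q$ maximize $\Phi$, and put $h_j(I)=\log(1/q(I))$. The derivative of $\Phi$ at $q$ towards the point mass at $x$ equals $\sum_j2^{-j}h_j(x)-\Phi(q)$, and it is nonpositive. Hence $\sum_j2^{-j}h_j(x)\le2\Gamma+C$ for every $x\in T$.

Put $R=1+\Gamma+t$ and $K=\log^*n$. If $n<R$, then $|S|\le\sqrt{nR}$. Otherwise let $J$ be maximal with $2^J\le\sqrt{n/R}$. The interval $[0,J]$ consists of at most $2K$ pieces, and each $j$ belongs to at most two of them. Apply Lemma \ref{lem_block} to all pieces with the same $\theta=\sqrt{R/(nK)}$. By \eqref{rest} and \eqref{piece}, with probability at least $1-5e^{-t}$,
\[
\max_{x\in T}|S(x)-S(\min T)|\le10K\theta n+CR/\theta+3n2^{-J}+C2^JR\le C\sqrt{nKR}.
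\]
Integrate over $t$ and use $\E|S(\min T)|\le\sqrt n$.

\medskip
(ii) The \emph{core} of an interval $I$ is the concentric closed interval $[u_1,u_2]$ of length $\frac23|I|$. For a nondecreasing function $Q$ put $\rho_I=\rho(Q(u_1),Q(u_2))$. For $N\in\N$ let
\[
\Theta_N=\sup_Q\sum_{|I|>2^{-N}}|I|\,\rho_I\le N,
\]
where $Q:[0,1]\to\R$ is nondecreasing and $I$ ranges over the dyadic subintervals of $[0,1]$.

\emph{Step 1: $\Gamma\le5+3\sup_N\Theta_N$.} Given $q$, let $Q$ be its quantile function, extended monotonically to $\R$. Put $r_l(u)=\inf\{\eps\ge0:q(B(Q(u),\eps))\ge2^{-l}\}\le1$. Since $\log(1/z)\le\#\{l\ge0:z<2^{-l}\}$, the double integral defining $\Gamma$ is at most $\sum_{l\ge0}\int_0^1r_l(u)\,du$.

We use the familiar one-third shift. The grids $2^{-l}\Z$ and $\frac13+2^{-l}\Z$ have distance $2^{-l}/3$. So every $u$ lies in the core of an interval $I$ of one of these grids. If $2^{-l}<u<1-2^{-l}$, this core lies in $(0,1)$ and is mapped by $Q$ into $B(Q(u),\rho_I)$. Thus $r_{l+1}(u)\le\rho_I$. Each such $I$ is a dyadic subinterval of $[0,1]$, $[-\frac23,\frac13]$ or $[\frac13,\frac43]$. The term $r_0$ and the excluded $u$ contribute at most $1+\sum_{l\ge0}2^{1-l}=5$.

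\emph{Step 2: allocation of time.} Fix $N$ with $\Theta=\Theta_N\ge576$. If there is none, Step 1 completes the proof. Choose $Q$ attaining at least $\Theta/2$. Let $Z$ be the sum of $\rho_I$ over the dyadic $I$ with $|I|>2^{-N}$ which contain a uniform random point. Given that the point lies in $I$, the terms from $I$ onwards have expected sum at most $\Theta$, by rescaling $Q|_I$. Therefore $\E Z^2\le2\Theta\,\E Z$.

Call such an $I$ \emph{used} if the sum of $\rho_{I'}$ over dyadic $I'\supset I$ is at most $4\Theta$. Then
\begin{equation}\label{used}
\sum_{I\text{ used}}|I|\rho_I\ge\E Z\Ii_{\{Z\le4\Theta\}}\ge\E Z-\frac{\E Z^2}{4\Theta}\ge\frac\Theta4 .
\end{equation}

\emph{Step 3: choice of forecasts.} Let $f_I^\pm(y)$ be the proportion of $u$ in the right, respectively left, half of $I$ with $Q(u)\ge y$. Put $\phi_I=f_I^+-f_I^-$. As a function of the left endpoint of $\{u:Q(u)\ge y\}$, this is the tent of height $1$ over $I$. Hence $\phi_I\ge\frac13$ on $(Q(u_1),Q(u_2)]$, and $\sum_{|I|=2^{-l}}\phi_I\le1$.

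Fix $\mu_0\in\sM$. Choose $\mu_I\in\sM$ giving mass at least $\rho_I/2$ to $(Q(u_1),Q(u_2)]$. Let $v_I$ be the variance of $\phi_I$ under $\bar\mu_I=(\mu_I+\mu_0)/2\in\sM$. Then
\[
v_I\ge\frac14\iint(\phi_I(y)-\phi_I(y'))^2\,\mu_I(dy)\,\mu_0(dy')\ge\frac{\rho_I}{144}-\frac14\int\phi_I\,d\mu_0 .
\]
With $\sqrt{\rho_Iv_I}\ge\rho_I\wedge v_I$ and \eqref{used}, this yields
\begin{equation}\label{sumv}
\sum_{I\text{ used}}|I|\sqrt{\rho_Iv_I}\ge\frac\Theta{576}-\frac12\ge\frac\Theta{1152}.
\end{equation}

\emph{Step 4: the search.} Start at $I=[0,1]$. At a used $I$, draw $\lfloor n\rho_I/(4\Theta)\rfloor$ independent observations from $\bar\mu_I$, and let $Y_I$ be the centered sum of their $\phi_I$-values. Let $\sigma_I$ be the sign of $Y_I-Y_I'$ for an auxiliary independent copy $Y_I'$, with ties broken by a fair coin. Move to the right half if $\sigma_I=1$ and to the left half otherwise. On reaching an interval which is not used, draw $U$ uniformly from it. At most $n$ observations have been made. Draw the remaining ones independently from $\mu_0$.

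Each $\sigma_I$ is a fair sign given the earlier stages. So a used $I$ is visited with probability $|I|$, and at the end of its stage $U$ is conditionally uniform on the chosen half. Given a visit, the expected contribution of this stage to $S(Q(U))$ is therefore
\[
\tfrac12\E[\sigma_IY_I]=\tfrac14\E|Y_I-Y_I'|\ge\tfrac14\E|Y_I| .
\]
The remaining observations contribute zero in expectation. There are finitely many $I$, so the central limit theorem, Fatou's lemma and \eqref{sumv} give
\[
\liminf_nU_n(\sM)\ge c\,\Theta^{-1/2}\sum_{I\text{ used}}|I|\sqrt{\rho_Iv_I}\ge c\sqrt\Theta .
\]
Together with Step 1 this proves (ii).

\medskip
(iii) Let $K=\log^*n$. For bounded $K$, the model consisting of one fair Bernoulli law suffices. For large $K$, put $D_{\tau_k+1}=\lfloor2^{\tau_k-1}/K\rfloor$ for even $k\in[K/2,K-3]$, and $D_j=0$ otherwise. Then \eqref{adm} holds, and $1/(8K)\le\lambda_k\le1/(4K)$ for these $k$.

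Use Section \ref{sec_search} with a single group and $n_1=n$. This is allowed because $n>\tau_{K-1}\ge8^{\tau_{K-3}+1}$. Start the search at time $1$ and ignore all signals. By \eqref{Hbound},
\[
\int_0^1\IH(\eps)\,d\eps\le4\sum_k\lambda_k+1+\log3\le4 .
\]
By \eqref{gain} and \eqref{repr}, $U_n(\sM)\ge c\sum_k\sqrt{\lambda_k}-C\ge c\sqrt K$ for large $K$.\qed

\end{document}
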